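# ONE-HIT DETECTION REVISITED: A SHORT PROOF THAT CONFORMALIZED STOPPING IS NEARLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a generative model proposes candidates one at a time, one would like to stop soon after the first useful candidate and rarely before it. *Conformalized Optimal Stopping* (COS), due to Anonymous (2026), does this using $n$ reference scores and $B$ simulated null trajectories. Its main guarantee is an expected reward within $O(\sqrt{\log n/n}+B^{-1/2})$ of the oracle optimum. We give a short, self-contained proof. One telescoping identity shows that the oracle rule is optimal and that the conformal rule is nearly optimal at its own false-alarm level. The only probability estimates then needed are the first two moments of a binomial variable and of a uniform order statistic. The argument uses no urn coupling, concentration inequality, or bound on the probability of approaching a stopping boundary. It gives the rate $O(n^{-1/2}+B^{-1/2})$ under weaker assumptions. Under the original assumptions, a brief addition improves this to $O(n^{-1}+B^{-1/2})$.

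## 1 INTRODUCTION

In generative screening, a candidate with the desired property is called a *hit*. Checking a candidate is expensive, so the decision to stop generating rests on cheap, noisy scores. Let $A_t\in\{0,1\}$ be the hidden hit indicator of candidate $t\le T$, and let $\nu^*=\inf\{t:A_t=1\}$, with $\inf\varnothing=\infty$. Given rewards $w_1\ge\dots\ge w_T>0$ and a level $\alpha\in(0,1)$, Anonymous (2026) poses the problem

$$\max_\tau\ J(\tau):=\mathbb E_{\mathcal A}\big[w_\tau\mathbf 1\{\nu^*\le\tau\le T\}\big]\qquad\text{s.t.}\qquad F(\tau):=\mathbb P_0(\tau\le T)\le\alpha. \tag{1}$$

Here $\mathbb P_{\mathcal A}$ is a working alternative and $\mathbb P_0$ is the law with no hits. With exact p-values, a Bellman rule with a suitable Lagrange multiplier solves (1). COS runs the same family of rules on conformal p-values and chooses the multiplier by simulation. The main theorem of that paper, its Theorem 3, bounds the reward lost through these two changes.

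The original proof compares the exact and conformal executions of a rule twice. Their false-alarm probabilities are compared through a Pólya urn coupling. Their rewards are compared by showing that they usually stop together, which requires uniform concentration of the reference sample and a bounded density for the accumulated evidence.

Neither comparison is necessary. The conformal rule is itself a randomized stopping rule for the exact p-values, and each of its wrong decisions costs at most a constant times the error in its input. It is therefore nearly optimal at whatever false-alarm level it attains. That level is exactly the quantity that calibration controls.

This paper contributes the following.

(1) We prove the main theorem by this route, for the unchanged COS procedure and including optimality of the oracle. The whole proof is in Appendices A and C.1 and invokes no result of the original paper.

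(2) The proof removes the logarithm, weakens the bounded-density assumption to absence of atoms, and gives explicit constants.

(3) Under the original assumptions, we show that the loss due to the reference sample is $O(1/n)$.

## 2 RELATED WORK

**Stopping in generative sampling.** The model, the stopping family, the critical multipliers and COS are all due to Anonymous (2026), whose proof is the only earlier one we know. Our Theorems 1–3 are numbered to match that paper. We keep its order-statistic treatment of calibration. It also views conformalization as randomization, in order to show that the reward gap is nonnegative; we use that view for the upper bound as well. Laghuvarapu et al. (2026) certify that a generated set contains a hit, and Hegazy et al. (2026) control false discoveries in generator–verifier loops. Clerico et al. (2026) and Dubey & Huo (2026) study related optimization problems for rejection times.

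**Regret of plug-in rules.** Proposition 2 is a stopping version of the performance-difference lemma (Kakade & Langford, 2002); see Bayer et al. (2020, Lemma A.1) for a version with randomized stopping times. Charging a wrong decision to the estimation error is the classical argument for plug-in classifiers (Devroye et al., 1996). Belomestny (2011) analyzes plug-in stopping rules and obtains fast rates under a margin condition, in the spirit of Audibert & Tsybakov (2007). Proposition 3 uses that idea.

**Multipliers and Monte Carlo tests.** The principle that a near-maximizer of a Lagrangian is nearly optimal for the resources it consumes goes back to Everett (1963). Jöckel (1986) bounds the power lost by a Monte Carlo test using concavity of power in the level, and our thinning step is a form of that argument. These tools are standard, and we prove the forms we need. Our contribution is to combine them so that the joint law of the conformal p-values (Bates et al., 2023; Gazin et al., 2024) never has to be approximated.

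## 3 THE ORACLE PROBLEM WITH EXACT p-VALUES

### 3.1 Model and randomized rules

Fix $b\in(0,1)$ and a density $f_1$ on $[0,1]$. Under $\mathbb P_{\mathcal A}$, the pairs $(A_t,P_t)$ are i.i.d. with

$$A_t\sim\mathrm{Bernoulli}(b),\qquad P_t\mid A_t=0\sim\mathrm{Unif}(0,1),\qquad P_t\mid A_t=1\sim f_1. \tag{2}$$

Under $\mathbb P_0$, the path $\mathbf P=(P_t)_{t\le T}$ has i.i.d. uniform entries. For $z\in[0,1]^T$, put

$$r=1-b,\qquad m=r+bf_1,\qquad L_t(z)=\prod_{s\le t}m(z_s),$$

and abbreviate $L_t=L_t(\mathbf P)$, with $L_0=1$. Note that $m\ge r$ and $\int_0^1m=1$.

A *rule* is a stopping time with values in $\{1,\dots,T,\infty\}$ for the filtration $\mathcal G_t=\sigma(\xi,P_1,\dots,P_t)$. Here $\xi$ is any auxiliary randomness that is independent of the candidates and has the same law under both measures. Both $J$ and $F$ average over $\xi$.

For every rule, $\mathbb P_{\mathcal A}(\tau=t)=\mathbb E_0[L_t\mathbf 1\{\tau=t\}]$ and $\mathbb P_{\mathcal A}(\tau=t,\nu^*>t)=r^t\,\mathbb P_0(\tau=t)$. Hence, for $\lambda\in\mathbb R$,

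$$J(\tau)-\lambda F(\tau)=\sum_{t=1}^T\mathbb E_0\big[g_t(L_t)\mathbf 1\{\tau=t\}\big],\qquad g_t(x):=w_t(x-r^t)-\lambda. \tag{3}$$

### 3.2 The stopping family in likelihood-ratio coordinates

For $x\ge0$, define the continuation value $h_t$ and the advantage of stopping $d_t$ by

$$h_T=0,\qquad h_{t-1}(x)=\int_0^1\max\{g_t,h_t\}\big(xm(p)\big)\,\mathrm dp,\qquad d_t=g_t-h_t. \tag{4}$$

We display their dependence on $\lambda$ only when needed. The stopping family is

$$\tau_\lambda(z)=\inf\{1\le t\le T:\ d_t(L_t(z);\lambda)>0\}. \tag{5}$$

This is the family of Anonymous (2026). That paper uses the state $q_t=r^t/L_t(z)$ and stops once $R_t(q_t)>C_t(q_t)$, where

$$R_t(q)=w_t(1-q)-\frac{\lambda q}{r^t},\qquad C_T=0,\qquad C_{t-1}(q)=\int_0^1\max\{R_t,C_t\}\Big(\frac{qr}{m(p)}\Big)m(p)\,\mathrm dp.$$

Substitution and backward induction give $g_t(x)=xR_t(r^t/x)$ and $h_t(x)=xC_t(r^t/x)$ for $x\ge r^t$. The two definitions therefore agree on every path.

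Where indicated, we assume:

**(N)** The law of $m(P)$ has no atoms when $P\sim\mathrm{Unif}(0,1)$.

**Proposition 1.** *(i) Each map $x\mapsto d_t(x;\lambda)$ is nondecreasing and $w_t$-Lipschitz, and has at most one zero.*

*(ii) Every path $z$ has a critical multiplier $\Gamma(z)\in[0,\infty)$ such that $\tau_\lambda(z)\le T$ if and only if $\Gamma(z)>\lambda$.*

*(iii) Under (N), each set $\{z:\Gamma(z)=\lambda\}$ is Lebesgue-null.*

The next identity says that a rule pays the absolute advantage at each wrong decision, and pays nothing else. Write $y^\pm=\max\{\pm y,0\}$.

**Proposition 2.** *Let $\lambda\ge0$ and $D_t=d_t(L_t;\lambda)$. Every rule $\tau$ satisfies*

$$h_0(1;\lambda)-\{J(\tau)-\lambda F(\tau)\}=\sum_{t=1}^T\mathbb E_0\big[D_t^+\mathbf 1\{\tau>t\}+D_t^-\mathbf 1\{\tau=t\}\big]=:\rho_\lambda(\tau). \tag{6}$$

*Consequently, for any two rules $\sigma$ and $\tau$,*

$$F(\sigma)\le F(\tau)\quad\Longrightarrow\quad J(\sigma)\le J(\tau)+\rho_\lambda(\tau). \tag{7}$$

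The rule $\tau_\lambda(\mathbf P)$ has zero regret $\rho_\lambda$, which identifies the oracle.

**Theorem 1.** *Under (N), the multiplier $\lambda^*=\inf\{\lambda\ge0:F(\tau_\lambda(\mathbf P))\le\alpha\}$ is finite. The rule $\tau^*=\tau_{\lambda^*}(\mathbf P)$ has $F(\tau^*)=\alpha$ and solves (1) among all rules, including randomized ones.*

We write $J^*=J(\tau^*)$, so that $0\le J^*\le w_1$. Appendix A proves these three statements.

## 4 VALIDITY AND REWARD OF CONFORMALIZED STOPPING

### 4.1 Conformal p-values as randomization

We use the score model of the original paper. Non-hit scores have a continuous distribution function $F_0$, and the candidate scores $S_t$ yield exact p-values $P_t=F_0(S_t)$ distributed as in Section 3.1. The reference scores $S_1^0,\dots,S_n^0\sim F_0$ and the randomizers $U_1,\dots,U_T\sim\mathrm{Unif}(0,1)$ are independent of one another and of the candidates.

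The variables $W_i=F_0(S_i^0)$ are i.i.d. uniform, and $W_i\ne P_t$ almost surely. Since $F_0$ is monotone, the conformal p-values almost surely satisfy

$$\widetilde P_t:=\frac{\sum_{i=1}^n\mathbf 1\{S_i^0<S_t\}+U_t}{n+1}=\frac{\sum_{i=1}^n\mathbf 1\{W_i<P_t\}+U_t}{n+1}. \tag{8}$$

Thus $\widetilde\tau_\lambda:=\tau_\lambda(\widetilde{\mathbf P})$ is a rule, with $\xi=(W,U)$. Given the counts in (8), the path $\widetilde{\mathbf P}$ is uniform on a cube, so it has a Lebesgue density.

### 4.2 Calibration and the reward gap

Let $B\ge\lceil1/\alpha\rceil$ and $k=\lceil(B+1)(1-\alpha)\rceil$, so that $1\le k\le B$. Independently of the data, COS simulates $B$ i.i.d. paths from the null law of (8), each with a fresh reference sample. If $\Gamma_{(k)}$ is the $k$-th smallest of their critical multipliers $\Gamma_1,\dots,\Gamma_B$, it uses

$$\hat\lambda=\Gamma_{(k)},\qquad\hat\tau=\tau_{\hat\lambda}(\widetilde{\mathbf P}).$$

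Adding the simulations to $\xi$ makes $\hat\tau$ a rule. Our $J(\hat\tau)$ is then the quantity written $\mathbb E_{\mathrm{cal}}[J_w(\hat\tau)]$ in the original paper.

For completeness, we first record validity. Its proof in Appendix B is the usual rank argument, as in the original, and Theorem 3 does not depend on it.

**Theorem 2.** *Let $f_1$ be any density. Suppose only that, under the null, the reference and candidate scores are jointly exchangeable and almost surely distinct. Then, averaging over calibration, $\mathbb P_0(\hat\tau\le T)\le(B+1-k)/(B+1)\le\alpha$.*

**Theorem 3 (main theorem).** *Suppose that $f_1$ is $K$-Lipschitz on $[0,1]$ and that (N) holds. Put $\kappa=bK\|m\|_\infty^{T-1}$. For all $n\ge1$ and $B\ge\lceil1/\alpha\rceil$,*

$$0\le J^*-J(\hat\tau)\le\frac{w_1T^2\kappa}{\sqrt{6(n+1)}}+\frac{J^*}{\sqrt{\alpha(B+1)}}. \tag{9}$$

The original theorem fixes the model, horizon and level, and assumes a Lipschitz $f_1$ together with:

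**(M)** For each $t\le T$, the log evidence $\log(L_t/r^t)$ has a density bounded by $\mathsf M<\infty$ under $\mathbb P_{\mathcal A}$.

Because $m\ge r$, an atom of $m(P_1)$ under $\mathbb P_0$ would also be an atom under $\mathbb P_{\mathcal A}$. So (M) implies (N), and (9) implies the original bound $O(\sqrt{\log n/n}+B^{-1/2})$ in full. The new hypothesis is strictly weaker. For example, $f_1(p)=3(1-p)^2$ satisfies (N), while the density of $\log(L_1/r)$ is unbounded near zero.

When (M) does hold, it gives a faster rate.

**Proposition 3.** *If $f_1$ is $K$-Lipschitz and (M) holds, the first term on the right of (9) may be replaced by $8w_1T^3\kappa^2\mathsf M\,r^{-2T}/n$.*

Appendix C proves Theorem 3 and Proposition 3.

## 5 DISCUSSION

The proof is shorter because it never asks whether the exact and conformal executions stop at the same time. It only bounds what their disagreements cost in the Lagrangian. The table shows what becomes of each part of the original argument.

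| Original ingredient (its appendix) | In this proof |
|---|---|
| Slope bounds, change of measure for continuation policies, continuity of thresholds (C.3–C.5) | One recursion, (A.1) |
| Bellman verification and weak duality (C.2, C.5) | One identity, (6) |
| Dirichlet spacings and urn coupling of the null laws (F.1, step 2) | Not needed |
| Uniform concentration and boundary probabilities (D.2; F.1, step 4) | The same identity and a binomial variance |
| Uniform bound on the multiplier (F.1) | Thinning the oracle with a coin |
| Moments of an order statistic (F.1, step 3) | Retained |

Two limitations remain. First, $\kappa$ grows exponentially in $T$. The original bound also has an exponential constant, in its $1/n$ and $B^{-1/2}$ terms, although its leading term in $n$ is polynomial in $T$ for fixed $\mathsf M$. Our improvements in $n$ thus concern a fixed horizon, as does the original theorem. Second, we do not revisit the supplementary results on finite-partition implementations.

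## A STRUCTURE AND OPTIMALITY OF THE STOPPING FAMILY

### A.1 A recursion for the advantage

*Proof of Proposition 1.* We have $\max\{g_t,h_t\}=g_t-\min\{d_t,0\}$. Also $\int_0^1g_t(xm(p))\,\mathrm dp=g_t(x)$, because $g_t$ is affine and $\int m=1$. So (4) becomes

$$\begin{aligned}d_T(x)&=w_T(x-r^T)-\lambda,\\ d_t(x)&=(w_t-w_{t+1})(x-r^t)-br^tw_{t+1}+\int_0^1\min\{d_{t+1}(xm(p)),0\}\,\mathrm dp,\qquad t<T.\end{aligned} \tag{A.1}$$

By backward induction, $d_t$ is nonincreasing and 1-Lipschitz in $\lambda$. The same induction shows that it is nondecreasing in $x$, with Lipschitz constant $(w_t-w_{t+1})+w_{t+1}\int m=w_t$. If $t=T$ or $w_t>w_{t+1}$, then $d_t$ is strictly increasing in $x$. Otherwise (A.1) shows that it is negative everywhere. This proves (i).

Fix $z$. The rule (5) raises an alarm exactly when $H(\lambda):=\max_t d_t(L_t(z);\lambda)$ is positive. The function $H$ is continuous and nonincreasing. It is positive for $\lambda<0$, since $L_T(z)\ge r^T$. It is negative for large $\lambda$, since $h_t\ge0$ gives $d_t\le g_t$. Its smallest zero $\Gamma(z)$ therefore satisfies (ii).

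If $\Gamma(z)=\lambda$, then for some $t$ the product $L_t(z)$ equals the unique zero of $d_t(\cdot\,;\lambda)$. Once the other coordinates are fixed, this prescribes the value of $m(z_1)$. Now (N) and Fubini's theorem give (iii). ∎

### A.2 The regret identity and the oracle

*Proof of Proposition 2.* All terms below are integrable, since $g_t$ and $h_t$ are Lipschitz and $\mathbb E_0L_t=1$. Under $\mathbb P_0$, the variable $P_t$ is uniform and independent of $\mathcal G_{t-1}$, which contains the event $\{\tau>t-1\}$. Hence (4) gives

$$\begin{aligned}\mathbb E_0\big[h_{t-1}(L_{t-1})\mathbf 1\{\tau>t-1\}\big]&=\mathbb E_0\big[\max\{g_t,h_t\}(L_t)\,\mathbf 1\{\tau\ge t\}\big]\\&=\mathbb E_0\big[(g_t(L_t)+D_t^-)\mathbf 1\{\tau=t\}\big]+\mathbb E_0\big[(h_t(L_t)+D_t^+)\mathbf 1\{\tau>t\}\big].\end{aligned}$$

Sum over $t=1,\dots,T$. The $h$ terms telescope, with $h_T=0$, and (3) identifies the sum of the $g$ terms. This is (6). Subtracting its instances for $\sigma$ and $\tau$ gives

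$$J(\sigma)-J(\tau)=\lambda\{F(\sigma)-F(\tau)\}+\rho_\lambda(\tau)-\rho_\lambda(\sigma).$$

Since $\lambda\ge0$ and $\rho_\lambda(\sigma)\ge0$, (7) follows. ∎

*Proof of Theorem 1.* By Proposition 1, $F(\tau_\lambda(\mathbf P))=\mathbb P_0(\Gamma(\mathbf P)>\lambda)$ is continuous in $\lambda$, equals 1 at $\lambda=0$, and tends to 0. So $\lambda^*$ is finite and $F(\tau^*)=\alpha$. By (5), every term of $\rho_{\lambda^*}(\tau^*)$ vanishes. Now apply (7) with $\tau=\tau^*$. ∎

## B VALIDITY UNDER EXCHANGEABILITY

*Proof of Theorem 2.* All orderings of the $n+T$ scores are equally likely, and $\widetilde{\mathbf P}$ depends on the scores only through their ordering. Thus $\Gamma(\widetilde{\mathbf P}),\Gamma_1,\dots,\Gamma_B$ are i.i.d. By Proposition 1(ii), an alarm occurs exactly when the first of these strictly exceeds at least $k$ of the others. Among any $B+1$ numbers, at most $B+1-k$ have that property. Symmetry gives the bound. ∎

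## C THE REWARD GAP

### C.1 The main bound

*Proof of Theorem 3.* Put $\varepsilon_n=\sup_{\lambda\ge0}\rho_\lambda(\widetilde\tau_\lambda)$ and $a(\lambda)=F(\widetilde\tau_\lambda)$.

**1. Conformal inputs cause little regret.** Fix $\lambda\ge0$ and let $\widetilde D_t=d_t(L_t(\widetilde{\mathbf P}))$. We have $\widetilde D_t\le0$ on $\{\widetilde\tau_\lambda>t\}$ and $\widetilde D_t>0$ on $\{\widetilde\tau_\lambda=t\}$. Therefore

$$D_t^+\mathbf 1\{\widetilde\tau_\lambda>t\}+D_t^-\mathbf 1\{\widetilde\tau_\lambda=t\}\le|D_t-\widetilde D_t|\le w_1\kappa\sum_{s=1}^T|\widetilde P_s-P_s|. \tag{C.1}$$

The last inequality uses Proposition 1(i) and the fact that $L_t(z)$ is $\kappa$-Lipschitz in each coordinate.

Given $P_s=p$, the count $N$ in (8) is $\mathrm{Binomial}(n,p)$ and independent of $U_s$. Since $(n+1)(\widetilde P_s-p)=(N-np)+(U_s-p)$,

$$(n+1)^2\,\mathbb E_0(\widetilde P_s-P_s)^2=\int_0^1np(1-p)\,\mathrm dp+\mathbb E_0(U_s-P_s)^2=\frac{n+1}6.$$

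Summing (C.1) over $t$ and applying Cauchy–Schwarz gives $\varepsilon_n\le w_1T^2\kappa/\sqrt{6(n+1)}$.

**2. Compare with a thinned oracle.** Let $\theta=\min\{1,a(\lambda)/\alpha\}$. Using an independent coin, let $\sigma$ equal $\tau^*$ with probability $\theta$ and $\infty$ otherwise. Then $F(\sigma)=\theta\alpha\le F(\widetilde\tau_\lambda)$ and $J(\sigma)=\theta J^*$. By (7), $\theta J^*\le J(\widetilde\tau_\lambda)+\varepsilon_n$. Hence, for every $\lambda\ge0$,

$$J^*-J(\widetilde\tau_\lambda)\le\varepsilon_n+\frac{J^*}{\alpha}\,|\alpha-a(\lambda)|. \tag{C.2}$$

**3. The calibrated level is close to $\alpha$.** By Proposition 1(ii), $a$ is the survival function of each $\Gamma_j$. It is continuous by Proposition 1(iii), because $\widetilde{\mathbf P}$ has a density. Thus $a(\Gamma_1),\dots,a(\Gamma_B)$ are i.i.d. uniform, and $a(\hat\lambda)$ is the $k$-th largest of them. Its mean is $\mu=(B+1-k)/(B+1)$ and its variance is $\mu(1-\mu)/(B+2)$. The choice of $k$ gives $0\le\alpha-\mu<1/(B+1)$, so

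$$\mathbb E\big(\alpha-a(\hat\lambda)\big)^2\le\frac{\mu}{B+1}+\frac{\alpha-\mu}{B+1}=\frac\alpha{B+1}.$$

Since $\hat\lambda$ is independent of the candidates and of $(W,U)$, we may average (C.2) over $\lambda=\hat\lambda$. Cauchy–Schwarz yields

$$J^*-J(\hat\tau)\le\varepsilon_n+\frac{J^*}{\sqrt{\alpha(B+1)}}. \tag{C.3}$$

With step 1, this is the upper bound in (9). Finally, $\hat\tau$ is a rule with $F(\hat\tau)=\mathbb E\,a(\hat\lambda)=\mu\le\alpha$, so Theorem 1 gives $J(\hat\tau)\le J^*$. ∎

### C.2 A faster rate under bounded evidence densities

Only this refinement uses a concentration inequality. If $\widehat H_n$ is the empirical distribution function of the i.i.d. uniforms $W_1,\dots,W_n$, then $\Delta=\sup_{p\in[0,1]}|\widehat H_n(p)-p|$ satisfies $\mathbb P(\Delta>u)\le2e^{-2nu^2}$ for all $u>0$ (Massart, 1990). Integrating gives $\mathbb E\Delta^2\le1/n$.

*Proof of Proposition 3.* Let $\eta=T\kappa\{\Delta+1/(n+1)\}$. This variable is independent of $\mathbf P$, and $\mathbb E\eta^2\le4T^2\kappa^2/n$. By (8), $|\widetilde P_s-P_s|\le\Delta+1/(n+1)$ for all $s$, so $|L_t(\widetilde{\mathbf P})-L_t|\le\eta$.

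Fix $\lambda\ge0$. The left side of (C.1) vanishes unless $D_t>0\ge\widetilde D_t$ or $D_t<0<\widetilde D_t$. In either case, $d_t$ has a zero $x_t$ between $L_t$ and $L_t(\widetilde{\mathbf P})$. This zero is unique by Proposition 1(i), and hence nonrandom. The left side of (C.1) is therefore at most $w_1\eta\,\mathbf 1\{|L_t-x_t|\le\eta\}$, and it vanishes if $d_t$ has no zero.

By (M), the density of $L_t$ under $\mathbb P_{\mathcal A}$ is at most $\mathsf M/x$ on $[r^t,\infty)$. Since $L_t$ is the likelihood ratio, its density under $\mathbb P_0$ is at most $\mathsf M/x^2\le\mathsf Mr^{-2T}$. Conditioning on $\eta$ and summing over $t$ gives

$$\varepsilon_n\le2w_1T\,\mathsf Mr^{-2T}\,\mathbb E\eta^2\le\frac{8w_1T^3\kappa^2\,\mathsf Mr^{-2T}}{n}.$$

Substituting this into (C.3) completes the proof. ∎
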